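# Moment Matching for LPV State-Space Models: A Proof by a Single Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the moment matching theorems of Baştuğ, Petreczky, Tóth, Wisniewski, Leth and Efimov for discrete-time linear parameter-varying (LPV) state-space models with affine scheduling dependence and zero initial state. By these theorems, projecting onto the $N$-partial reachability space, or along the $N$-partial unobservability space, preserves the sub-Markov parameters up to length $N$. When the two spaces are complementary, doing both preserves them up to length $2N$. The usual proof consists of an induction, its dual, and a step joining the two. We instead multiply out one product and observe that every term but one is zero. This proves all three theorems together, with $2N+1$ in place of $2N$.

## I. INTRODUCTION

A discrete-time LPV state-space representation with affine dependence (an *LPV-SS representation*) is a system

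$$
\Sigma\ \begin{cases} x(t+1)=A(p(t))x(t)+B(p(t))u(t),\\ y(t)=C(p(t))x(t),\end{cases}\tag{1}
$$

with state $x(t)\in\mathbb R^{n_x}$, input $u(t)\in\mathbb R^{n_u}$, output $y(t)\in\mathbb R^{n_y}$ and scheduling signal $p(t)\in\mathbb P\subseteq\mathbb R^{n_p}$. With the convention $p_0(t)=1$, affine dependence means that

$$
A(p(t))=\sum_{i=0}^{n_p}p_i(t)A_i,\quad B(p(t))=\sum_{i=0}^{n_p}p_i(t)B_i,\quad C(p(t))=\sum_{i=0}^{n_p}p_i(t)C_i\tag{2}
$$

for constant matrices $A_i,B_i,C_i$. Baştuğ et al. [1] reduce the order of (1) by three projections: one based on reachability, one based on observability, and a two-sided one, which requires a rank condition. Their main result, [1, Theorems 1–3], states that the reduced model has the same products $C_qA_{j_1}\cdots A_{j_m}B_{q_0}$ as $\Sigma$, for $m\le N$ in the first two cases and for $m\le 2N$ in the third.

**Contribution of the paper.** We prove this result, under the hypotheses of [1], by one application of the distributive law. Each product of the reduced model is the corresponding product of $\Sigma$ with a factor $I-Q$ inserted in every gap, for a fixed matrix $Q$. Once the brackets are multiplied out, each term containing $Q$ has a $Q$ close to the $C_q$ end or close to the $B_{q_0}$ end. Either position makes the term zero. No result from the literature is needed.

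**Motivation.** The two-sided theorem is the strongest of the three, as it doubles the matched length at the same order. Its proof is only indicated in [1]. The argument below is short enough to give in full, and it also identifies the first error made by the reduced model.

The closest earlier proof is that of [1, Theorem 1], which adapts the one for linear switched systems in [2, Theorem 2]. It shows by induction that the reduced model reproduces the state vectors $A_{j_1}\cdots A_{j_m}B_{q_0}$ for $m\le N$. Both papers obtain the observability version by a dual argument, and the two-sided version by combining the two proofs. The same method is used for bilinear systems in [3].

For linear time-invariant systems the theorem goes back at least to de Villemagne and Skelton [4]; see also [5], [6, Ch. 11] and [7]. Strakoš [8] derives the linear case from Vorobyev's moment problem and its dual. Bilinear versions appear in [9], [10]. The projection proofs known to us first establish identities for the right and the left halves of a reduced product, and then join them.

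Several ingredients below are therefore classical: writing reduced products with a projector between the factors, assuming inclusions of subspaces instead of equalities [5], [7], and the count $2N+1$, which is the familiar one for linear systems. Expanding a perturbed product is also a standard device. What we add is the observation that this expansion makes the intermediate identities unnecessary. We do not know of an earlier proof of the theorem along these lines. Its advantages are the following:

- it has no induction step and no auxiliary claim about the reduced model,
- it needs neither a dual argument nor a joining step,
- the one-sided and two-sided theorems are instances of the same calculation.

The simplification concerns the proof only. The reduced models are those of [1], and we give no error bound over long horizons.

**Outline:** Section II fixes the notation. Section III defines partial realizations and relates them to outputs. Section IV contains the proof and compares it with the inductive one. Section V shows by examples that the matched lengths cannot be increased.

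## II. DISCRETE-TIME LPV-SS REPRESENTATIONS

We keep the terminology of [1]. The system (1)–(2) is written

$$\Sigma=(n_y,n_u,n_x,\{(A_i,B_i,C_i)\}_{i=0}^{n_p}),$$

and $n_x$ is its *order*. All trajectories start from $x(0)=0$. The map sending an input sequence and a scheduling sequence to the resulting output sequence is denoted by $Y_\Sigma$. Nothing is assumed about stability or minimality.

**Notation 1.** The indices $i,j,q,q_0$ range over $\{0,\dots,n_p\}$. The letters $s,a,b$ denote finite sequences of such indices, $|s|$ is the length of $s$, and $ab$ is the concatenation of $a$ and $b$. For $s=j_1\cdots j_m$ we put $A_s=A_{j_1}\cdots A_{j_m}$. For the empty sequence, $A_s=I$.

## III. MOMENT MATCHING FOR LPV-SS REPRESENTATIONS: PRELIMINARIES

The *sub-Markov parameters* of $\Sigma$ of length $m$ are the matrices

$$\eta^\Sigma_{q,q_0}(s)=C_qA_sB_{q_0},\qquad |s|=m.$$

Let $\bar\Sigma$ be a second LPV-SS representation with the same $n_y,n_u,n_p$.

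**Definition 1.** $\bar\Sigma$ is an *$N$-partial realization* of $Y_\Sigma$ if $\eta^{\bar\Sigma}_{q,q_0}(s)=\eta^\Sigma_{q,q_0}(s)$ for all $q,q_0$ and all $s$ with $|s|\le N$.

The following standard fact is one direction of [1, Lemma 1]. It serves only to translate the theorems into statements about outputs.

**Lemma 1.** *If $\bar\Sigma$ is an $N$-partial realization of $Y_\Sigma$, then for all input and scheduling sequences the outputs of $\Sigma$ and $\bar\Sigma$ agree for $0\le t\le N+1$.*

*Proof.* Solving (1) from $x(0)=0$ gives

$$y(t)=\sum_{m=0}^{t-1}C(p(t))\,A(p(t-1))\cdots A(p(t-m))\,B(p(t-m-1))\,u(t-m-1).$$

By (2), the matrix multiplying $u(t-m-1)$ is a linear combination of sub-Markov parameters of length $m$, with coefficients that depend only on $p$. For $t\le N+1$, only lengths $m\le N$ occur. ∎

## IV. MOMENT MATCHING BY A SINGLE EXPANSION

We first recall the two subspaces from which the reduced models are built. We then prove one matching theorem and read off the three theorems of [1].

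**Definition 2** (partial unobservability and reachability spaces). For an integer $N\ge-1$, let

$$
\mathscr O_N(\Sigma)=\bigcap_{q,\ |s|\le N}\ker(C_qA_s),\qquad
\mathscr R_N(\Sigma)=\sum_{q_0,\ |s|\le N}\operatorname{im}(A_sB_{q_0}).
$$

In particular, $\mathscr O_{-1}(\Sigma)=\mathbb R^{n_x}$ and $\mathscr R_{-1}(\Sigma)=\{0\}$.

**Remark 1.** This is the form used in [2]. Sorting the nonempty sequences by their last, respectively first, index gives, for $N\ge1$,

$$\mathscr O_N=\mathscr O_0\cap\bigcap_j\{x\mid A_jx\in\mathscr O_{N-1}\},\qquad \mathscr R_N=\mathscr R_0+\sum_jA_j\mathscr R_{N-1}.$$

These are the recursions by which [1] defines the spaces, starting from the same $\mathscr O_0$ and $\mathscr R_0$. Hence the two definitions agree.

For any $S\in\mathbb R^{r\times n_x}$ and $T\in\mathbb R^{n_x\times r}$, define $\bar\Sigma=(n_y,n_u,r,\{(\bar A_i,\bar B_i,\bar C_i)\}_{i=0}^{n_p})$ and $Q$ by

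$$\bar A_i=SA_iT,\qquad \bar B_i=SB_i,\qquad \bar C_i=C_iT,\qquad Q=I-TS.\tag{3}$$

**Theorem 1.** *Let $K,L\ge-1$ be integers such that*

$$\mathscr R_K(\Sigma)\subseteq\ker Q\qquad\text{and}\qquad \operatorname{im}Q\subseteq\mathscr O_L(\Sigma).\tag{4}$$

*Then $\bar\Sigma$ is a $(K+L+1)$-partial realization of $Y_\Sigma$.*

*Proof.* Let $s=j_1\cdots j_m$ with $0\le m\le K+L+1$. Since $TS=I-Q$,

$$\eta^{\bar\Sigma}_{q,q_0}(s)=C_q(I-Q)A_{j_1}(I-Q)\cdots A_{j_m}(I-Q)B_{q_0}.\tag{5}$$

Multiply out the brackets. The term without $Q$ is $\eta^\Sigma_{q,q_0}(s)$. Up to sign, any other term begins with $C_qA_aQ$ and ends with $QA_bB_{q_0}$, where $a$ is the part of $s$ before its first $Q$ and $b$ is the part after its last $Q$ (these may be the same $Q$). As $|a|+|b|\le K+L+1$, we have $|a|\le L$ or $|b|\le K$. By (4), $C_qA_aQ=0$ in the first case and $QA_bB_{q_0}=0$ in the second. So the term is zero. ∎

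The three parts of the next statement are Theorems 1, 2 and 3 of [1]. In part (T), [1] asserts $2N$ instead of $2N+1$.

**Theorem 2.** *Let $\Sigma$ be an LPV-SS representation and $N\ge0$ an integer. Let $V$ be a matrix of full column rank with $\operatorname{im}V=\mathscr R_N(\Sigma)$, and let $W$ be a matrix of full row rank with $\ker W=\mathscr O_N(\Sigma)$.*

**(R)** *For any left inverse $V^{-1}$ of $V$, the matrices*
$$\bar A_i=V^{-1}A_iV,\qquad \bar B_i=V^{-1}B_i,\qquad \bar C_i=C_iV$$
*define an $N$-partial realization of $Y_\Sigma$.*

**(O)** *For any right inverse $W^{-1}$ of $W$, the matrices*
$$\bar A_i=WA_iW^{-1},\qquad \bar B_i=WB_i,\qquad \bar C_i=C_iW^{-1}$$
*define an $N$-partial realization of $Y_\Sigma$.*

**(T)** *If $\operatorname{rank}V=\operatorname{rank}W=\operatorname{rank}(WV)$, the matrices*
$$\bar A_i=WA_iV(WV)^{-1},\qquad \bar B_i=WB_i,\qquad \bar C_i=C_iV(WV)^{-1}$$
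*define a $(2N+1)$-partial realization of $Y_\Sigma$, and hence a $2N$-partial one.*

*Proof.* Each model has the form (3), with $Q$ as in the table.

| Part | $Q$ | Evident identities | $(K,L)$ |
|---|---|---|---|
| (R) | $I-VV^{-1}$ | $QV=0$ | $(N,-1)$ |
| (O) | $I-W^{-1}W$ | $WQ=0$ | $(-1,N)$ |
| (T) | $I-V(WV)^{-1}W$ | $QV=0$ and $WQ=0$ | $(N,N)$ |

The identity $QV=0$ says that $\mathscr R_N(\Sigma)\subseteq\ker Q$, and $WQ=0$ says that $\operatorname{im}Q\subseteq\mathscr O_N(\Sigma)$. An inclusion in (4) with index $-1$ always holds. Now apply Theorem 1. ∎

The order of each model is $\operatorname{rank}V$ or $\operatorname{rank}W$, so it is at most $n_x$. Lemma 1 gives the input-output form of the result.

**Corollary 1.** *For zero initial states and all input and scheduling sequences, the models (R) and (O) have the same output as $\Sigma$ for $0\le t\le N+1$. Under the rank condition of (T), the model (T) has the same output as $\Sigma$ for $0\le t\le2N+2$.*

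**Remark 2** (comparison with the inductive proof). Written out in the notation (3), the proof of (T) indicated in [1], [2] has three steps:

1. Prove by induction on $|b|$ that $T\bar A_b\bar B_{q_0}=A_bB_{q_0}$ for $|b|\le N$.
2. Prove by the dual argument that $\bar C_q\bar A_aS=C_qA_a$ for $|a|\le N$.
3. Cut a nonempty $s$ as $ajb$ with $|a|,|b|\le N$, and substitute both identities into $(\bar C_q\bar A_aS)A_j(T\bar A_b\bar B_{q_0})$. Treat the empty sequence separately.

Induction is needed there because the hypotheses concern products of the *original* matrices. In (5), an inner factor $I-Q$ is separated from both ends by other such factors, so these have to be removed one at a time. After expansion, only original matrices lie to the left of the first $Q$ and to the right of the last $Q$. The hypotheses then apply at once, and whatever lies between those two positions is irrelevant. The three steps are replaced by the inequality $|a|+|b|\le K+L+1$.

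**Remark 3** (the first error). Assume (4), and let $s=ab$ with $|a|=L+1$ and $|b|=K+1$. A nonzero term of (5) containing $Q$ must have at least $L+1$ matrices $A_j$ before its first $Q$ and at least $K+1$ after its last $Q$. It therefore contains exactly one $Q$, located between $a$ and $b$. Hence

$$\eta^\Sigma_{q,q_0}(s)-\eta^{\bar\Sigma}_{q,q_0}(s)=C_qA_a\,Q\,A_bB_{q_0}.\tag{6}$$

For error formulas in the linear time-invariant case, see [11], [12].

## V. EXAMPLES

We first display the expansion in the smallest two-sided case, and then show that the lengths in Theorem 2 are optimal.

**Example 1.** For $K=L=0$, condition (4) reads $QB_{q_0}=0$ and $C_qQ=0$. For $s=j$, formula (5) becomes

$$\bar C_q\bar A_j\bar B_{q_0}=C_qA_jB_{q_0}-(C_qQ)A_jB_{q_0}-C_qA_j(QB_{q_0})+(C_qQ)A_j(QB_{q_0}),$$

and each bracket is zero.

**Example 2.** Fix $N\ge0$, and take $n_x=N+2$ and $n_u=n_y=n_p=1$. Let $e_1,\dots,e_{N+2}$ be the standard basis. Define $A_0e_k=e_{k+1}$ for $k\le N+1$ and $A_0e_{N+2}=0$, and set

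$$A_1=A_0^{\mathrm T},\qquad B_0=e_1,\qquad C_0=e_1^{\mathrm T},\qquad B_1=0,\qquad C_1=0.$$

Then $\mathscr R_N=\operatorname{span}\{e_1,\dots,e_{N+1}\}$ and $\mathscr O_N=\operatorname{span}\{e_{N+2}\}$. With $V=[\,e_1\ \cdots\ e_{N+1}\,]$ and $W=V^{\mathrm T}$ we have $WV=I$, so (T) applies, with $Q=e_{N+2}e_{N+2}^{\mathrm T}$. For the sequence of $N+1$ ones followed by $N+1$ zeros, and $q=q_0=0$, the error (6) is

$$C_0A_1^{N+1}QA_0^{N+1}B_0=e_{N+2}^{\mathrm T}Qe_{N+2}=1.$$

Thus the model (T) is not a $(2N+2)$-partial realization.

If $C_0$ is changed to $e_{N+2}^{\mathrm T}$, the model (R) has zero output matrices, whereas $C_0A_0^{N+1}B_0=1$. If instead $B_0$ is changed to $e_{N+2}$, the model (O) has zero input matrices, whereas $C_0A_1^{N+1}B_0=1$. So neither one-sided model is an $(N+1)$-partial realization in general.

## VI. CONCLUSIONS

The three moment matching theorems of [1] for affine LPV-SS representations follow from multiplying out the product (5). Under the rank condition of [1], the two-sided model matches all sub-Markov parameters up to length $2N+1$, and this length is optimal. The same expansion gives the error at the next length as a single product.
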